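# The exact uplink cost of strongly convex federated learning with many devices

Claude

*Autonomous unpublished manuscript*

Device selection, quantization, and resource allocation all shorten federated learning (FL), but it is not known how much their best combination can gain. This article determines the limit, with its exact constant, for smooth local losses with a strongly convex average. The $U$ devices belong to finitely many classes, the downlink is free, and the target excess loss per parameter is of order $1/U$. As $U$ grows, with the model dimension growing faster than $\ln U$, the minimax training loss converges to the convex envelope of an explicit function of the uplink rates. The converse covers every interactive protocol, including adaptive device selection, device memory, and unlimited local computation. Air time is minimized by a hyperbolic-sine allocation rule. Restricting all devices to a common subset of the parameters lowers the optimal air time for some targets exactly when the initial gradient is below a threshold that does not depend on the links. The same converse determines the many-encoder limit of distributed compression of a sum of exchangeable, negatively correlated Gaussian sources at every distortion, when the variance of the sum is proportional to the number of encoders.

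federated learning | rate–distortion theory | interactive communication

> **Significance.** Communication-efficient FL methods are usually compared with each other, or with lower bounds that are loose by constant factors. Since a constant factor is what a better quantizer or scheduler typically gains, such bounds cannot certify a design. This article gives an exact benchmark for large networks with strongly convex losses, together with a scheme that attains it.

In federated learning, a central controller (CC) trains a model on data that remain on edge devices. When the devices share a wireless uplink, much of the training time is spent transmitting. The designer must decide who transmits, how finely, and for how long.

Chen, Shlezinger, Poor, Eldar, and Cui (1) treated these decisions together. They select devices with a probability that mixes gradient norm and distance, compress updates with a universal quantizer, and optimize the assignment of resource blocks. For smooth, strongly convex losses and uniform selection, they prove an $O(1/t)$ convergence bound. They leave open how to balance gradient norm against link quality, and their analysis does not say how far any such design is from the best possible one.

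Several works give lower bounds for distributed mean estimation (2, 3) and distributed optimization (4, 5). These hold up to constant or logarithmic factors. Exact answers are known in multiterminal source coding when the sources are noisy copies of one Gaussian variable, which is the CEO problem (6, 7), and for positive combinations of two positively correlated Gaussian sources (8).

However, FL near a good model has the opposite correlation: the local gradients are large and nearly cancel. This is the difficult sign in source coding, where structured codes can outperform Gaussian quantization and binning (9). For two encoders, the optimum is known to within about one bit, and exactly in certain ranges of the weights and distortion (10, 11). Those results do not allow feedback, on which device selection relies.

This article proves a converse that allows both cancellation and arbitrary feedback, and whose error vanishes with the number of devices uniformly in the dimension. A matching training scheme is assembled from known components. Without cancellation, the resulting formula is the one suggested by the CEO problem. To my knowledge, its optimality under cancellation is new even for protocols without feedback.

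## Communication-Optimal FL

**Learning Model.** The objective is $f=\frac1U\sum_{i=1}^U f_i$ on $\mathbb R^n$, and only device $i$ knows $f_i$. There are $G$ classes, and class $g$ contains $p_gU$ devices, with $p_g>0$. Write $|\cdot|$ for the Euclidean or Frobenius norm. An instance is *admissible* if it satisfies three conditions.

1. Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex with minimizer $b^*$, where $0<\mu\le L$.
2. Each device $i$ of class $g$ has $|\nabla f_i(b^*)|^2\le nv_g$, where $v_g>0$. Units are chosen so that the numbers $\omega_g=p_gv_g$ sum to 1.
3. At the initial model $0$, either $|\nabla f(0)|^2\le nD_0/U$ for a constant $0<D_0<\infty$ (*warm start*), or $|\nabla f(0)|^2\le nM_0$ for a constant $M_0>0$ (*cold start*, written $D_0=\infty$).

The *normalized loss* of an output $\hat b$ is
$$\frac{2\mu U}{n}\,\mathbb E\,[f(\hat b)-f(b^*)].$$
Independent centered gradients with these norms would have an average of squared norm about $n/U$. Thus $D_0<1$ means that the local gradients cancel more than independent ones would.

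**Communication Model.** All parties share randomness and may compute without limit, and the CC broadcasts for free. At each step, the previous uplink bits and the randomness determine whether to stop and, if not, which device sends the next bit. That bit may depend on everything the device knows. The CC outputs a function of the transcript $\Pi$ and the randomness. This model includes finite-precision norm reports, adaptive selection, local training, and error feedback.

Information is measured in nats, with one bit equal to $\ln2$ nats. A protocol has rates $R=(R_1,\dots,R_G)$ if, on every admissible instance, class $g$ sends at most $np_gUR_g$ nats in expectation. Let $\mathcal D_{n,U}(R)$ be the infimum, over such protocols, of the worst-case normalized loss.

For $r\in[0,\infty)^G$, define
$$q(r)=\sum_g\frac{\omega_g}{e^{2r_g}-1},\qquad \psi(q)=\Big(\frac1{D_0}+\frac1q\Big)^{-1},\qquad \Phi(r)=\psi(q(r)), \tag{1}$$
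with $\Phi(r)=D_0$ if some $r_g=0$. The convex envelope of $\Phi$ is
$$D^*(R)=\inf\Big\{\sum_j\theta_j\Phi(r^j):\ \sum_j\theta_jr^j\le R\Big\}, \tag{2}$$
where $(\theta_j)$ ranges over finite probability vectors.

**Universal Gradient Compression.** The main step of the scheme is a single upload at an anchor model $b_1$. Fix a mixture in Eq. 2. Shared randomness assigns each coordinate to block $j$ with probability $\theta_j$, using the same assignment for all devices.

On block $j$, a device of class $g$ conveys $x_i=\nabla f_i(b_1)$ plus independent Gaussian noise of variance $v_g/(e^{2r^j_g}-1)$. The CC averages the received vectors and divides the result by $1+q(r^j)/D_0$. A block with some $r_g^j=0$ is left unused and estimated by zero. This gives an estimate $\hat g$ of $\nabla f(b_1)$.

**Device Selection Scheme.** The remaining steps involve a vanishing fraction of the devices. For a warm start, $b_1=0$. For a cold start, $b_1$ is obtained by $\lceil U^{3/4}\rceil$ stochastic gradient steps, each using one uniformly selected device.

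After the main upload, another $\lceil U^{3/4}\rceil$ such steps are taken with the directions
$$\nabla f_i(b)-\nabla f_i(b_1)+\hat g,$$
as in variance-reduced gradient descent (12).

**Convergence Analysis.** This scheme is asymptotically optimal among all protocols.

**Theorem 1.** *Fix $\mu,L,(p_g),(v_g)$, a warm or cold start, and $R\in(0,\infty)^G$. If $U\to\infty$ and $n/\ln U\to\infty$, then*
$$\mathcal D_{n,U}(R)\longrightarrow D^*(R).$$

The proof is in *Appendix*, sections 1–4. There is no upper limit on $n$ in terms of $U$, so the model may have far more parameters than there are devices. The limit does not involve $L/\mu$, because conditioning affects only the steps that use few devices.

The lower bound comes from a Gaussian problem. Let $D_0<\infty$ and $0<\kappa<1/2$, and write $g(i)$ for the class of device $i$. Let $X_1,\dots,X_U\in\mathbb R^n$ be centered Gaussian, independent across the $n$ coordinates, with inverse covariance $\operatorname{diag}(1/v_{g(i)})+J$ in each coordinate, where
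$$J_{il}=\frac{A_{g(i)g(l)}}U,\qquad A_{gh}=\frac1{D_0}-\frac{1-\kappa}{\omega_g}\mathbf 1\{g=h\}. \tag{3}$$
Put $S=U^{-1/2}\sum_iX_i$.

The term $J$ changes only the law of the class sums $U^{-1/2}\sum_{g(i)=g}X_i$. Their inverse covariance becomes $\operatorname{diag}(\kappa/\omega_g)+\mathbf 1\mathbf 1^\top/D_0$. Hence the law is well defined. Per coordinate, $S$ has variance $(\kappa+1/D_0)^{-1}$ and $X_i$ has variance $v_{g(i)}+O_\kappa(1/U)$.

**Theorem 2.** *Fix $w\in[0,\infty)^G$, and let $\ell(w)=\inf_r[\Phi(r)+w\cdot r]$. For each $\kappa\in(0,1/2)$ there is $U_0$ such that the following holds for all $U\ge U_0$ and all $n\ge1$. Suppose a deterministic protocol of bounded length, run on the inputs of Eq. 3, outputs $\hat S$, and class $g$ sends $np_gUR_g$ nats on average. Then*
$$\frac1n\mathbb E|S-\hat S|^2+w\cdot R\ \ge\ \ell(w)-c_0\kappa .$$
*The constant $c_0$ depends only on $(v_g),w,D_0$, and is locally bounded in $D_0$.*

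The proof compares both rate and error with the average posterior covariance of the devices. The difficulty is that a message can increase a device's posterior variance in some directions, which weakens the usual entropy bound. Lemma 1 below shows that independent devices cannot exploit this in common directions, even with feedback. A Gaussian decoupling argument then applies the lemma to the correlated inputs.

**Extensions.** Three questions remain open here. First, $D_0$ is fixed as $U$ grows. The theorem does not cover $D_0$ of order $1/U$, where the lattice binning of ref. 9 becomes competitive. Second, the Gaussian noise is produced by channel simulation, and no claim is made about computational efficiency. Third, nonconvex objectives and downlink costs are not treated.

## Results

**Minimum Air Time.** Suppose a class-$g$ device sends $c_g>0$ nats per second while it holds a resource block. The *air time* is the total time for which devices hold blocks. For $\nu\ge0$, define
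$$\sinh r_g(\nu)=\nu\sqrt{v_gc_g},\qquad T(\nu)=\sum_g\frac{p_gr_g(\nu)}{c_g},\qquad D(\nu)=\Phi(r(\nu)). \tag{4}$$

**Corollary 1.** *In the limit of Theorem 1, the least worst-case expected air time needed for normalized loss $D\in(0,D_0)$ is $(1+o(1))\,nU\,T^*$, where $T^*$ is as follows.*

1. *If $D_0\ge1/2$, then $T^*=T(\nu)$, where $D(\nu)=D$.*
2. *If $D_0<1/2$, let $\nu^*>0$ maximize $(D_0-D(\nu))/T(\nu)$. For $D\le D(\nu^*)$, the formula in part 1 holds. For $D>D(\nu^*)$,*
$$T^*=\theta\,T(\nu^*),\qquad \theta=\frac{D_0-D}{D_0-D(\nu^*)}.$$
*This is strictly less than the value in part 1. It is attained when all devices send the same random fraction $\theta$ of the coordinates at rates $r(\nu^*)$.*

The proof is in *Appendix*, section 5. Eq. 4 settles the balance between gradient size and link quality in this model. They enter only through the product $v_gc_g$, with no mixing parameter to tune. At low rates, a device's share is proportional to its gradient bound times the square root of its link rate. This has the form of known importance-sampling rules (13). At high rates the dependence becomes logarithmic.

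For example, take one class with $D_0=0.01$ and target $D=0.005$. Sending every coordinate with this scheme costs about 3.33 bits per parameter per device. The optimum sends about 60% of the coordinates at about 4.5 bits each, or 2.69 bits per parameter. In the limit, no selection rule or number of rounds improves on this.

**Compression of a Gaussian Sum.** The converse also applies to the source coding problem of refs. 9–11 with many encoders.

**Corollary 2.** *Fix $\sigma^2>0$ and $R>0$. Let $U$ encoders observe memoryless centered Gaussian sources with covariance $I+\frac{\sigma^2-1}{U}\mathbf 1\mathbf 1^\top$, and send an average of $R$ nats per sample per encoder. Consider the least mean squared error for $U^{-1/2}\sum_iX_i$ over all blocklengths and interactive protocols. As $U\to\infty$, it converges to the convex envelope of*
$$R\mapsto\big(\sigma^{-2}+e^{2R}-1\big)^{-1}.$$
*Separate encoders without feedback attain this limit.*

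The sources are negatively correlated exactly when $\sigma^2<1$.

## Materials and Methods

The proofs use four known facts.

**Channel Simulation (14).** Suppose sender and receiver share randomness and know a law $P_0$, and the sender knows a law $P$. A sample from $P$ can be conveyed by a prefix-free message of expected length at most $\mathrm{KL}(P\|P_0)+O(\ln(2+\mathrm{KL}(P\|P_0)))$. This follows from the index bound for the Poisson functional representation and a universal code for the integers.

**Stochastic Gradient Descent (15, Lemma 1).** Let $F$ be $\mu$-strongly convex on a closed convex set. Suppose unbiased gradient estimates have second moment at most $M^2$. Projected descent with steps $1/(\mu t)$ has mean squared distance at most $4M^2/(\mu^2t)$ from the minimizer at step $t$.

**Hermite Expansion (16).** Let $(Z,Z')$ be jointly Gaussian in $\mathbb R^n\times\mathbb R^n$. Suppose its $n$ coordinate pairs are independent and share a covariance matrix, with off-diagonal entry $\gamma$ and correlation $\varrho$. For square-integrable vector-valued $F(Z)$ and $F'(Z')$, put
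$$\Delta=\mathbb E\langle F,F'\rangle-\langle\mathbb EF,\mathbb EF'\rangle.$$
Mehler's formula gives
$$|\Delta|\le|\varrho|\,\|F\|_{L^2}\|F'\|_{L^2}. \tag{5}$$
If both maps are smooth with integrable Jacobians, it also gives
$$\big|\Delta-\gamma\langle\mathbb E\nabla F,\mathbb E\nabla F'\rangle\big|\le\varrho^2\|F\|_{L^2}\|F'\|_{L^2}. \tag{6}$$

**Derivative of the Estimation Error (see 17).** If $X$ has all moments and $Y=\gamma X+N(0,\gamma I)$ with independent noise, then
$$\frac d{d\gamma}\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y)=-\mathbb E|\operatorname{Cov}(X\mid Y)|^2. \tag{7}$$

## Appendix

Scalar functions of symmetric matrices act on eigenvalues.

### 1. Achievability in Theorem 1

Put $\tau=\lceil U^{3/4}\rceil$. A vector with a known norm bound $\rho$ can be conveyed with added noise $N(0,\rho^2I/n)$ in $O(n)$ nats, since its divergence from the noise alone is at most $n/2$. The result is unbiased and has second moment at most $2\rho^2$. All stochastic gradient steps use this encoding, so together they cost $O(n\tau)=o(nU)$ nats.

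*The anchor.* For a warm start, $|b_1-b^*|^2=O(n/U)$. For a cold start, $b^*$ lies in a known ball of radius $O(\sqrt n)$, on which all local gradients have norm $O(\sqrt n)$. Projected descent then gives $\mathbb E|b_1-b^*|^2=O(n/\tau)$. In both cases,
$$\mathbb E|x_i|^2\le nv_{g(i)}(1+o(1)),\qquad \mathbb E|\nabla f(b_1)|^2=O(n/\tau).$$

*The main upload.* Consider a coordinate with value $x$ in a used block $j$, and let $u=v_g/(e^{2r_g^j}-1)$. Then
$$\mathrm{KL}\big(N(x,u)\,\|\,N(0,v_g+u)\big)=r_g^j+\frac{x^2-v_g}{2(v_g+u)}.$$
Simulate all coordinates jointly and average over the block assignment. A device of class $g$ sends at most $n(R_g+o(1))$ nats in expectation.

Let $s$ be a coordinate of $\sqrt U\nabla f(b_1)$ in block $j$, and let $q=q(r^j)$. The corresponding coordinate of $\sqrt U\hat g$ is $(s+N(0,q))/(1+q/D_0)$. Its mean squared error is
$$\frac{s^2q^2/D_0^2+q}{(1+q/D_0)^2}.$$
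This is affine and nondecreasing in $s^2$. It equals $\psi(q)$ when $s^2=D_0$, and also when $D_0=\infty$. An unused block has error $s^2$. Averaging over the assignment gives
$$U\,\mathbb E|\hat g-\nabla f(b_1)|^2\le n\sum_j\theta_j\Phi(r^j). \tag{8}$$

*The final steps.* Let $F(b)=f(b)-\langle\nabla f(b_1)-\hat g,b\rangle$. Since $\nabla F(b_1)=\hat g$, its minimizer lies within $|\hat g|/\mu$ of $b_1$. On this ball, $|\nabla f_i(b)-\nabla f_i(b_1)|\le L|\hat g|/\mu$. Devices convey this difference and the CC adds $\hat g$, which gives an unbiased estimate of $\nabla F(b)$. Projected descent returns $\hat b$ with
$$\mathbb E|\nabla F(\hat b)|^2=O(\mathbb E|\hat g|^2/\tau)=O(n/\tau^2)=o(n/U).$$

Now $\nabla f(\hat b)=\nabla F(\hat b)+\nabla f(b_1)-\hat g$ and $2\mu(f(\hat b)-f(b^*))\le|\nabla f(\hat b)|^2$. By Eq. 8, the normalized loss is at most $\sum_j\theta_j\Phi(r^j)+o(1)$.

To absorb the $o(1)$ excess rate, apply the construction to $(1-\epsilon)R$. The convex function $D^*$ is continuous at $R$, so $\limsup\mathcal D_{n,U}(R)\le D^*(R)$. ∎

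### 2. An entropy inequality for interactive protocols

**Lemma 1.** *Let $k\ge8$ devices hold independent Gaussian vectors $X_i\in\mathbb R^n$ with identity covariance. Let $\Pi$ be the transcript of a deterministic protocol of bounded length, and put $C=\frac1k\sum_i\operatorname{Cov}(X_i\mid\Pi)$. For $0<\kappa<1$,*
$$\frac{H(\Pi)}k\ \ge\ -\frac12\,\mathbb E\ln\det\min(C+\kappa I,\,I)-n\epsilon_k,$$
*where $\epsilon_k$ depends only on $k$ and $\kappa$, and tends to $0$ as $k\to\infty$.*

*Proof.* Set $\Lambda=\sqrt k$. Enlarge the transcript by the clean-up operation of Girish, Sinha, Tal, and Wu (18). After each bit from device $i$, and as long as the posterior covariance of $X_i$ has an eigenvalue above $\Lambda$, reveal the component of $X_i$ along a top eigenvector. These revelations do not affect the protocol.

The posterior remains a product. Almost surely, its $i$th factor is a Gaussian law on an affine subspace, restricted to a set of positive measure. The revealed directions of a device are orthonormal, so there are at most $n$ of them.

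A revelation at eigenvalue $\lambda$ lowers the expected trace of the posterior covariance by at least $\lambda$, and a bit never raises it. Thus $\mathbb E\sum\lambda\le n$ for each device, where the sum runs over its revelations. Let $P_i$ project onto its revealed directions. Since every such $\lambda>\Lambda>e$,
$$\mathbb E\operatorname{tr}P_i\le\frac n\Lambda,\qquad \mathbb E\sum\ln\lambda\le\frac{n\ln\Lambda}\Lambda. \tag{9}$$

*Covariances.* Pad the protocol with idle steps to a fixed length $m$. Let $\mathcal F_t$ contain the first $t$ steps and their revelations. Define
$$\Gamma_i(t)=\operatorname{Cov}(X_i\mid\mathcal F_t)\preceq\Lambda I,\qquad a_i(t)=\Gamma_i(t-1)-\mathbb E[\Gamma_i(t)\mid\mathcal F_{t-1}]\succeq0.$$
Set $a_i(m+1)=\Gamma_i(m)$ and $N_i=\sum_{t=1}^{m+1}a_i(t)$. Then $N_i\succeq\Gamma_i(m)$, and
$$N_i-I=\sum_{t=1}^m\big(\Gamma_i(t)-\mathbb E[\Gamma_i(t)\mid\mathcal F_{t-1}]\big).$$
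The $t$th martingale difference vanishes unless device $i$ speaks at step $t$. Only one device speaks at a time, so the matrices $N_i-I$ are orthogonal in $L^2$.

Also, $a_i(t)$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[\sum_{s\ge t}a_i(s)\mid\mathcal F_{t-1}]=\Gamma_i(t-1)$. Therefore
$$\mathbb E|N_i|^2\le2\sum_t\mathbb E\operatorname{tr}\big(a_i(t)\Gamma_i(t-1)\big)\le2\Lambda\,\mathbb E\operatorname{tr}N_i=2\Lambda n.$$
The averages $\Gamma=\frac1k\sum_i\Gamma_i(m)$ and $N=\frac1k\sum_iN_i$ thus satisfy
$$\Gamma\preceq N,\qquad \mathbb E|N-I|^2\le\frac{2\Lambda n}k,\qquad \mathbb E[\Gamma\mid\Pi]\preceq C. \tag{10}$$
The last relation is the law of total covariance.

*Entropies.* Let $h_i$ be the differential entropy of the $i$th posterior on its affine subspace, minus $\frac12\ln(2\pi e)$ times the dimension of that subspace. Initially $h_i=0$.

A bit from device $i$ lowers the expectation of $h_i$ by at most the entropy of that bit given the earlier bits. By the chain rule, a revelation at eigenvalue $\lambda$ lowers it by at most $\frac12\ln\lambda$. At the end, Eq. 9 gives
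$$\frac1k\sum_i\mathbb Eh_i\ge-\frac{H(\Pi)}k-\frac{n\ln\Lambda}{2\Lambda}. \tag{11}$$

Put $V=\min(C+\kappa I,I)\succeq\kappa I$. The Gaussian entropy bound and concavity of $\ln\det$ give
$$2h_i\le\ln\det(\Gamma_i(m)+P_i)\le\ln\det V+\operatorname{tr}\big(V^{-1}(\Gamma_i(m)+P_i)\big)-n. \tag{12}$$

Let $P$ project onto the eigenspaces of $C+\kappa I$ with eigenvalue below 1. Then $V^{-1}=P(C+\kappa I)^{-1}+(I-P)$, and both terms are positive semidefinite functions of $\Pi$. Apply the last relation of Eq. 10 to the first term, and the other two relations to the second. This yields
$$\mathbb E\operatorname{tr}(V^{-1}\Gamma)\le\mathbb E\operatorname{tr}P+\mathbb E\operatorname{tr}\big((I-P)N\big)\le n+n\sqrt{2\Lambda/k}.$$
Moreover, $\mathbb E\operatorname{tr}(V^{-1}P_i)\le n/(\kappa\Lambda)$. Averaging Eq. 12 and comparing with Eq. 11 proves the lemma, with
$$2\epsilon_k=\frac{\ln\Lambda}\Lambda+\frac1{\kappa\Lambda}+\sqrt{\frac{2\Lambda}k}.\qquad∎$$

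### 3. Proof of Theorem 2

Fix $\kappa$. We will choose a large integer $k$ and then take $U$ large. Constants in $O(\cdot)$ may depend on $(p_g),(v_g),D_0$, and subscripts show any further dependence. No constant depends on $n$ or on the protocol.

**Step 1: Decoupling a few devices.** Let $\eta\in[\kappa,2\kappa]$, and let $\mathcal I$ be a set of at most $Gk+2$ devices. For large $U$, the matrix $\eta I-J_{\mathcal I\mathcal I}$ is positive definite. Let $(Z_i)_{i\in\mathcal I}$ be centered Gaussian, independent of $X$ and across coordinates, with this covariance in each coordinate. These laws are consistent under restriction of $\mathcal I$. Define
$$Y_i=\eta X_i-\sum_{l=1}^UJ_{il}X_l+Z_i,\qquad i\in\mathcal I.$$

This is the classical Hubbard–Stratonovich decoupling. Multiplying the prior density by the likelihood of $Y_{\mathcal I}$ cancels $J_{\mathcal I\mathcal I}$. Given $Y_{\mathcal I}$ and all inputs outside $\mathcal I$, the inputs in $\mathcal I$ are therefore independent, with densities proportional to
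$$\exp\Big(-\tfrac12\big(v_{g(i)}^{-1}+\eta\big)|x|^2+\langle Y_i,x\rangle\Big). \tag{13}$$

The inputs producing a given transcript form a product set. Conditioning also on $\Pi$ preserves independence and restricts each density in Eq. 13 to a set determined by $\Pi$.

Let $m_i$ and $C_i$ be the mean and covariance of the restricted density, and put $\zeta_i=X_i-m_i$. Both $m_i$ and $C_i$ are functions of $(\Pi,Y_i)$ alone. They satisfy
$$\partial m_i/\partial Y_i=C_i,\qquad \mathbb E|\zeta_i|^2=\mathbb E\operatorname{tr}C_i\le nv_{g(i)}.$$

Given $\Pi$ and the other inputs, $Y_i$ is a shifted Gaussian observation of $X_i$ with $\gamma=\eta-J_{ii}$. Integrate Eq. 7 over $\eta\in[\kappa,2\kappa]$ and average over $i$. It follows that we can fix $\eta$ with
$$\frac1U\sum_i\mathbb E|C_i|^2\le\frac n\kappa. \tag{14}$$

**Step 2: Sampling the covariances.** Choose a uniformly random set $K_g$ of $k$ devices from each class, and let $K=\bigcup_gK_g$. All conditional statements below also condition on $K$, and unconditional expectations average over it.

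For $i\notin K$, use Step 1 with $\mathcal I=K\cup\{i\}$ to define
$$\bar\zeta_i=\mathbb E[\zeta_i\mid X,Z_K],\qquad \bar C_i=\mathbb E[C_i\mid X,Z_K].$$
Define the sample and population covariances
$$\hat\Sigma_g=\frac{p_g}k\sum_{i\in K_g}C_i,\qquad \bar\Sigma_g=\frac1U\sum_{i\notin K,\ g(i)=g}\bar C_i.$$
By Eq. 14, both have expected squared norm $O_\kappa(n)$. We claim that
$$\mathbb E|\hat\Sigma_g-\bar\Sigma_g|^2=O_\kappa(n/k)+O_{\kappa,k}(n/U). \tag{15}$$

Let $C_i^\circ=\mathbb E[C_i\mid X]$, which does not depend on $K$. Three comparisons, each using Eq. 14, prove the claim.

- Given $X$, the matrices $C_i-C_i^\circ$ for $i\in K_g$ are centered functions of Gaussians with pairwise correlations $O_\kappa(1/U)$. By Eq. 5, their average has mean square $O_\kappa(n/k+n/U)$.
- The average of $C_i^\circ$ over $K_g$ differs from its class average by $O_\kappa(n/k)$ in mean square, by the variance formula for sampling without replacement.
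- For $i\notin K$, the law of $Z_i$ given $Z_K$ depends only on $\mathbb E[Z_i\mid Z_K]$, whose correlation with $Z_i$ is $O_{\kappa,k}(1/U)$. Eq. 5 gives $\|\bar C_i-C_i^\circ\|_{L^2}=O_{\kappa,k}(1/U)\|C_i\|_{L^2}$. The $k$ terms missing from $\bar\Sigma_g$ have mean square $O_{\kappa,k}(n/U^2)$.

**Step 3: A lower bound on the error.** Let $B_1,\dots,B_G$ be matrices that are functions of $(K,\Pi,Y_K)$ and have operator norm at most $1/\kappa$. Define the test vector
$$\xi=U^{-1/2}\sum_{i\notin K}B_{g(i)}\bar\zeta_i.$$
Then
$$\mathbb E|S-\hat S|^2\ge2\,\mathbb E\langle S-\hat S,\xi\rangle-\mathbb E|\xi|^2. \tag{16}$$

Take $i\notin K$ of class $g$. Given $\Pi$, $Y_{K\cup\{i\}}$, and all inputs except $X_i$, the vector $\zeta_i$ is centered with covariance $C_i$. Under the same conditioning, $B_g$ and $S-\hat S-U^{-1/2}\zeta_i$ are fixed. Since $S$, $\hat S$, and $B_g$ are functions of $(X,Z_K)$, the tower property and Jensen's inequality give
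$$\mathbb E\langle S-\hat S,B_g\bar\zeta_i\rangle=U^{-1/2}\,\mathbb E\operatorname{tr}(B_g\bar C_i),\qquad \mathbb E|B_g\bar\zeta_i|^2\le\mathbb E\operatorname{tr}(B_g\bar C_iB_g^\top). \tag{17}$$

Next take distinct $i,l\notin K$, of classes $g$ and $h$. The conditional independence in Step 1, with $\mathcal I=K\cup\{i,l\}$, gives
$$\mathbb E\langle B_g\zeta_i,B_h\zeta_l\rangle=0.$$
Evaluate the same expectation by conditioning on $(X,Z_K)$. Per coordinate, $(Z_i,Z_l)$ then has variances $\eta+O_{\kappa,k}(1/U)$ and covariance
$$\gamma_{il}=-J_{il}+O_{\kappa,k}(U^{-2}).$$
The Jacobian of $\zeta_i$ with respect to $Z_i$ is $-C_i$. Eq. 6 therefore gives
$$\mathbb E\langle B_g\bar\zeta_i,B_h\bar\zeta_l\rangle=-\gamma_{il}\,\mathbb E\langle B_g\bar C_i,B_h\bar C_l\rangle+O_{\kappa,k}(n/U^2). \tag{18}$$

Insert Eqs. 17 and 18 into Eq. 16. By Eq. 14, replacing $-\gamma_{il}$ with $J_{il}$ and adding the terms $i=l$ to the resulting double sum costs $O_{\kappa,k}(n/U)$. Hence
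$$\mathbb E|S-\hat S|^2\ge\mathbb E\,\Psi(\bar\Sigma)-O_{\kappa,k}(n/U),$$
where
$$\Psi(\Sigma)=\sum_g\operatorname{tr}\big(2B_g\Sigma_g-B_g\Sigma_gB_g^\top\big)-\sum_{g,h}A_{gh}\langle B_g\Sigma_g,B_h\Sigma_h\rangle.$$
Eq. 15 and the Cauchy–Schwarz inequality let us replace $\bar\Sigma$ by $\hat\Sigma$:
$$\mathbb E|S-\hat S|^2\ge\mathbb E\,\Psi(\hat\Sigma)-O_\kappa(nk^{-1/2})-O_{\kappa,k}(nU^{-1/2}). \tag{19}$$

We now choose $B_g$. The matrices $\hat\Sigma_g$ are positive definite almost surely. Set
$$Q_g=\Big(\min(\hat\Sigma_g,\omega_gI)^{-1}-\frac{1-\kappa}{\omega_g}I\Big)^{-1},\qquad Q=\sum_gQ_g,$$
$$W=(I+Q/D_0)^{-1},\qquad B_g=WQ_g\hat\Sigma_g^{-1}.$$
These are functions of $(K,\Pi,Y_K)$. The eigenvalues of the symmetric matrix $Q_g\hat\Sigma_g^{-1}$ lie in $(0,1/\kappa]$, so $B_g$ has the required norm.

Since $\hat\Sigma_g^{-1}-\frac{1-\kappa}{\omega_g}I\preceq Q_g^{-1}$, Eq. 3 gives
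$$\begin{aligned}\Psi(\hat\Sigma)&=2\operatorname{tr}(WQ)-\frac{\operatorname{tr}(WQ^2W)}{D_0}-\sum_g\operatorname{tr}\Big(WQ_g\Big(\hat\Sigma_g^{-1}-\frac{1-\kappa}{\omega_g}I\Big)Q_gW\Big)\\&\ge2\operatorname{tr}(WQ)-\operatorname{tr}\big(W(Q+Q^2/D_0)W\big)=\operatorname{tr}\psi(Q).\end{aligned} \tag{20}$$

**Step 4: A lower bound on the rates.** Condition on $K$, $Y_K$, and all inputs outside $K_g$. By Eq. 13, the $k$ remaining inputs are independent Gaussians with variance $v_g/(1+\eta v_g)$ per coordinate. Their posterior covariances given $\Pi$ are the matrices $C_i$.

The bits sent by $K_g$ now form a prefix-free description of $\Pi$. Averaged over the conditioning, their length is $knR_g$ nats. After rescaling the inputs, Lemma 1 gives
$$nR_g\ge-\frac12\mathbb E\ln\det\min\Big((1+\eta v_g)\frac{\hat\Sigma_g}{\omega_g}+\kappa I,\ I\Big)-n\epsilon_k.$$

Let $t$ be an eigenvalue of $\hat\Sigma_g$, and let $z$ be the corresponding eigenvalue of $Q_g$. Then $\min(t/\omega_g,1)=z/(\omega_g+(1-\kappa)z)$. With $z'=(1+\kappa)z+\kappa\omega_g$,
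$$\min\Big((1+\eta v_g)\frac t{\omega_g}+\kappa,\,1\Big)\le\frac{1+\eta v_g}{1-\kappa}\Big(\kappa+\frac z{\omega_g+z}\Big)=\frac{(1+\eta v_g)(1+\kappa)}{1-\kappa}\cdot\frac{z'}{\omega_g+z'}.$$
Put $Q_g'=(1+\kappa)Q_g+\kappa\omega_gI$. Since $\eta\le2\kappa<1$,
$$nR_g\ge\frac12\mathbb E\operatorname{tr}\ln\big(I+\omega_g(Q_g')^{-1}\big)-n\big((v_g+2)\kappa+\epsilon_k\big). \tag{21}$$

**Step 5: Reduction to scalars.** Let $Q'=\sum_gQ_g'=(1+\kappa)Q+\kappa I$. The function $\psi$ is concave, 1-Lipschitz, bounded by $D_0$, and zero at the origin. Thus
$$\operatorname{tr}\psi(Q')\le\operatorname{tr}\psi(Q)+n\kappa(D_0+1). \tag{22}$$

Take an orthonormal eigenbasis $e_1,\dots,e_n$ of $Q'$, and define
$$r_g^j=\frac12\ln\Big(1+\frac{\omega_g}{e_j^\top Q_g'e_j}\Big).$$
The eigenvalues of $Q'$ are then $q(r^j)$, so $\operatorname{tr}\psi(Q')=\sum_j\Phi(r^j)$. The function $z\mapsto\ln(1+\omega_g/z)$ is convex, so Jensen's inequality gives
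$$\frac12\operatorname{tr}\ln\big(I+\omega_g(Q_g')^{-1}\big)\ge\sum_jr_g^j.$$

Each $j$ satisfies $\Phi(r^j)+w\cdot r^j\ge\ell(w)$. Combining Eqs. 19–22,
$$\begin{aligned}\frac1n\mathbb E|S-\hat S|^2+w\cdot R\ \ge\ &\ell(w)-\kappa\Big(D_0+1+\sum_gw_g(v_g+2)\Big)\\&-\epsilon_k\sum_gw_g-O_\kappa(k^{-1/2})-O_{\kappa,k}(U^{-1/2}).\end{aligned}$$
Choose $k$, and then $U_0$, so that the three errors in the second line total at most $\kappa$. ∎

### 4. Converse in Theorem 1

Consider protocols whose expected uplink is $O(nU)$ on all admissible instances. Let $D$ be their worst-case normalized loss. Let $\mathcal R_w$ be the worst-case value of $\sum_gw_g\,\mathbb E[\text{nats sent by class }g]/(np_gU)$. We show that
$$\liminf\,(D+\mathcal R_w)\ge\ell(w). \tag{23}$$

First let $D_0<\infty$. Draw $X$ from Eq. 3, and set
$$x_i=(1-\kappa)X_i,\qquad f_i(b)=\frac\mu2|b|^2+\langle x_i,b\rangle,\qquad s=(1-\kappa)S.$$
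Then $\nabla f(0)=s/\sqrt U$ and $\nabla f_i(b^*)=x_i-s/\sqrt U$. For large $U$, chi-square tail bounds show that the instance is admissible except with probability $(U+1)e^{-c(\kappa)n}$, for some $c(\kappa)>0$. This tends to zero because $n/\ln U\to\infty$.

The normalized loss equals $\mathbb E|s-\hat s|^2/n$, where $\hat s=-\mu\sqrt U\,\hat b$. Project $\hat s$ onto the ball of radius $\sqrt{nD_0}$, which cannot increase the error on admissible instances. Also stop the protocol, with output zero, once it has used $MnU$ nats.

By Markov's inequality, stopping adds $O(1/M)$ to the loss on admissible instances. Inadmissible instances add $o(1)$ to the average rates. They also add $o(1)$ to the average loss, because $|s|^2/n$ has a bounded second moment.

Fix all random seeds, apply Theorem 2 with $\hat S=\hat s/(1-\kappa)$, and average over the seeds. Take the limit in $n$ and $U$, then let $M\to\infty$ and $\kappa\to0$. This proves Eq. 23 for a warm start.

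For large $U$, the cold-start class contains the warm-start class with any fixed $D_0$. Let $\ell_\infty$ be the value of $\ell(w)$ at $D_0=\infty$. The inequality $\psi(q)\ge\min(q,\ell_\infty)/(1+\ell_\infty/D_0)$ shows that $\ell(w)\ge\ell_\infty/(1+\ell_\infty/D_0)$. Letting $D_0\to\infty$ proves Eq. 23 for a cold start.

Finally, $D^*$ is convex and nonincreasing, so it has a subgradient $-w$ at $R$ with $w\ge0$. Since $\Phi\ge D^*$, we have $\ell(w)\ge D^*(R)+w\cdot R$. A protocol with rates $R$ has $\mathcal R_w\le w\cdot R$. Eq. 23 therefore gives $\liminf\mathcal D_{n,U}(R)\ge D^*(R)$. ∎

### 5. Proofs of the corollaries

*Corollary 1.* Apply Eq. 23 with $w_g$ equal to any positive multiple of $p_g/c_g$. Together with section 1, this shows that the optimal loss at normalized air time $T$ is the convex envelope of
$$T\mapsto\min\Big\{\Phi(r):\sum_gp_gr_g/c_g=T\Big\}.$$

The function $q$ is strictly convex, with $\partial q/\partial r_g=-p_gv_g/(2\sinh^2r_g)$. The Lagrange conditions give Eq. 4 and $dq/dT=-1/(2\nu^2)$. Using $(e^{2r}-1)^{-1}=(\coth r-1)/2$, we obtain
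$$\frac{dD}{dT}=-\frac1{2\chi(\nu)^2},\qquad \chi(\nu)=\Big(1-\frac1{2D_0}\Big)\nu+\frac1{2D_0}\sum_g\omega_g\sqrt{\nu^2+\frac1{v_gc_g}}.$$

If $D_0\ge1/2$, then $\chi$ is increasing and the curve is already convex. If $D_0<1/2$, then $\chi$ is strictly convex, $\chi'(0)<0$, and $\chi'(\nu)\to1$. The curve is then strictly concave at first and strictly convex afterward, with slope tending to zero. Its envelope is the tangent segment from $(0,D_0)$ to the point with parameter $\nu^*$, followed by the curve. ∎

*Corollary 2.* With $G=1$, $v_1=1$, and $1/D_0=\sigma^{-2}-\kappa$, Eq. 3 is exactly the stated source. Theorem 2 holds for every blocklength. It extends to randomized protocols by fixing the seed, and to protocols of finite expected length by truncation.

Let $U\to\infty$ and then $\kappa\to0$, and use a supporting line as in section 4. This gives the lower bound. The main upload of section 1 uses only second moments and no feedback, so it gives the matching upper bound. ∎
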